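# The Minimax Revenue Gap for Personalization in Revenue Management

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Owen, Pixton and Simchi-Levi bound the revenue lost, for all customers at once, by learning a personalized logit model from $n$ transactions. With $J$ products, their assortment bound grows like $J^4/\sqrt n$. Later methods give $\sqrt{J/n}$ for a catalog of many small products. We determine the optimal rate. Suppose each product is offered in at least $N$ expected transactions that end without a purchase. For i.i.d. data, a fixed number of features and arbitrary product popularities, the minimax revenue gap is of order
$$\min\Big\{1,\ \frac1{\sqrt N}+\frac{J}{N\log N}\Big\}.$$
Near-optimal personalization is therefore possible with fewer transactions than products. In the original setting of bounded utilities, we replace $J^4$ by $\sqrt J$ and show that the resulting bound is optimal in the numbers of products, features and transactions.

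## 1 Introduction

An online catalog often contains many products that each sell only a few times. Their sales records cannot reveal how their appeal varies across customers. Together, however, they may carry much of the demand, and so they affect which other products a customer should see.

Chen, Owen, Pixton and Simchi-Levi (henceforth COPS) study personalization under a multinomial logit (MNL) model, in which each product has its own coefficients on $d$ customer features. Their main results bound the revenue gap to an oracle simultaneously for all feature vectors, including those absent from the data. For assortments, their Theorem 5.6 gives a gap of order
$$J^4d\sqrt{\frac{\log(nd)}{\nu n}},$$
where each product is offered in a fraction $\nu$ of the transactions. The constant is exponential in a bound on the utilities, so rare products make it large. Their Theorem 5.4 is the counterpart for pricing.

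That analysis estimates every product accurately. We instead use the fact that the best assortment depends on the products only through certain weighted sums. Sampling errors largely cancel in these sums, while biases accumulate. Our contributions are as follows.

1. *A leading term free of the catalog size.* For fixed or random designs and arbitrary product intercepts, a simple method has expected gap $O(d/\sqrt N+d^2J/N)$. It requires no minimum sample size, and it needs data only on products that some customer should be offered.

2. *The exact minimax rate.* For i.i.d. data and fixed $d$, a bias correction reduces the second term to $J/(N\log N)$. We prove a matching lower bound. The sample size needed for a small gap $\epsilon$ is thus $N\asymp\epsilon^{-2}+J/(\epsilon\log J)$.

3. *The optimal form of the original bound.* With bounded utilities, the expected gap is $O(d\sqrt{J/(\nu n)})$, which is optimal jointly in $d,J,\nu,n$. We also improve the pricing bound for randomized price experiments.

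These guarantees are for a new algorithm, not for the constrained maximum likelihood estimator of COPS. Our constants still depend on the size of the customer effects and on the conditioning of the features.

## 2 Literature Review

The closest work concerns offline assortment learning. Dong et al. [2025] obtain a gap of order $\sqrt{D/n}$ for a model with $D$ parameters, provided the optimal assortment is offered with constant probability. Han et al. [2025b] show that, without features, it suffices to observe the optimal products individually.

For linear utilities, Han et al. [2025a] and Zhang et al. [2026] obtain the leading term
$$\Big(\sum_{j\in S^*}q_0q_j\,\|x_j\|_{H^{-1}}^2\Big)^{1/2},$$
up to logarithms and after a burn-in. Here $q_j$ are the choice probabilities at the optimum, $x_j$ are product features, and $H$ is the Fisher information. Their lower bounds, like those of Han et al. [2025b], are set in the size-constrained problem. Lee and Oh [2026] use related confidence bounds to design experiments.

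To compare, fix $d$ and offer every customer all $J$ products. Suppose a constant fraction of them belong to the optimal assortment and have attractions of order $1/J$, and that the total attraction is bounded. Then $N\asymp n$, $D=dJ$, and the information on each such product is $O(n/J)$. Both bounds above are of order at least $\sqrt{J/n}$, and the burn-in condition (3.2) of Zhang et al. requires $n\gtrsim J^2$.

| Catalog size | Earlier rate $\sqrt{J/n}$ | This paper |
|---|---|---|
| $J=n^{1/2}$ | $n^{-1/4}$ | $n^{-1/2}$ |
| $J=n^{3/4}$ | $n^{-1/8}$ | $n^{-1/4}/\log n$ |
| $J=n$ | $1$ | $1/\log n$ |

Several of our ingredients come from earlier work. Talluri and van Ryzin [2004] proved that revenue-ordered assortments are optimal, and the threshold formulation appears in Rusmevichientong et al. [2010]. Chen, Wang and Zhou [2018] used this structure to obtain online regret independent of $J$ in a model without features. Comparing each product separately with the no-purchase option goes back to Begg and Gray [1984] and is also used by Han et al. [2025b]. Our estimating equation is a modified exponential tilting equation of the kind in Owen [2007]. We also use the generalized jackknife of Schucany et al. [1971].

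Gains of a factor $\log N$ are known for estimating functionals of discrete distributions [Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016], including divergences [Han, Jiao and Weissman, 2016; Bu et al., 2016]. Our lower bound embeds a $\chi^2$-type functional in an assortment decision and follows the moment-matching method of Wu and Yang. The upper bound needs a different construction, because the feature distribution is unknown, may be continuous, and may differ across products.

Section 3 describes the model and Section 4 the algorithm. Section 5 gives the upper bounds. Section 6 specializes them and gives the lower bounds. The remaining proofs are in the appendices.

## 3 A General Model

A customer has features $z\in\mathcal Z=\{1\}\times[-1,1]^{d-1}$, where $d\ge2$ and the first coordinate is an intercept. Product $j\in[J]$ has attraction
$$v_j(z)=\exp\langle\theta_j^*,z\rangle,\qquad \theta_j^*=(\log a_j,\gamma_j).$$
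The popularity $a_j>0$ and the customer effect $\gamma_j$ are unknown. The revenues $r_1\ge\dots\ge r_J\ge0$ are known, with $r_1>0$. When offered $S$, the customer selects $j\in S\cup\{0\}$ with probability $v_j(z)/(1+\sum_{l\in S}v_l(z))$. Here $0$ denotes no purchase and $v_0=1$.

The data are records $(z_i,S_i,y_i)$, $i\in[n]$. The assortment $S_i$ may depend on $z_i$. Define
$$\mu_j(B)=\sum_i\mathbb P(z_i\in B,\ j\in S_i,\ y_i=0),\qquad N_j=\mu_j(\mathcal Z),\qquad P_j=\mu_j/N_j .$$
The MNL formula gives
$$\sum_i\mathbb P(z_i\in B,\ y_i=j)=\int_Bv_j\,d\mu_j. \tag{1}$$

### 3.1 Personalized Assortment Optimization Model

The seller may offer any $S\subseteq[J]$ and earns
$$f_z(S)=\frac{\sum_{j\in S}r_jv_j(z)}{1+\sum_{j\in S}v_j(z)}.$$
Let $t^*(z)=\max_Sf_z(S)$. The revenue gap of a policy $\widehat S$ is
$$\mathrm{Gap}=\sup_{z\in\mathcal Z}\big[t^*(z)-f_z(\widehat S(z))\big].$$

For every $t$,
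$$f_z(S)-t=\frac{\sum_{j\in S}(r_j-t)v_j(z)-t}{1+\sum_{j\in S}v_j(z)}. \tag{2}$$
Hence $t^*(z)$ is the fixed point of the nonincreasing function $\Phi_z(t)=\sum_j(r_j-t)_+v_j(z)$, and $\{j:r_j>t^*(z)\}$ is optimal.

Let $t_0=\min_zt^*(z)$. The largest of these optimal assortments is $S^+=\{j:r_j>t_0\}$. We measure its effective size by
$$W=\sum_j\frac{(r_j-t_0)_+}{r_1}\le|S^+|\le J.$$

### 3.2 Customized Pricing Model

Pricing one item at one of $K$ prices is the case $J=K$ with only singleton assortments allowed. Product $j$ is then the item at price $r_j$, and the gap is measured against the best price for each customer. In COPS all prices share one customer effect. We allow it to vary with the price.

## 4 Algorithm

The algorithm takes as inputs the constants $R,\rho,N$ of Section 5.1. Fix a smooth, compactly supported function $\chi$ with $\chi(u)=u$ on $[-2R,2R]$, and put
$$\varphi(u)=1+\int_0^ue^{\chi(s)}\,ds.$$
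Then $\varphi=\exp$ on $[-2R,2R]$, each derivative of $\varphi$ is bounded, and $\varphi'$ is bounded away from zero.

For a distribution $P$ on $\mathcal Z$ with $\int xx^\top dP\succ0$, define
$$F_P(\beta)=\int x\,\varphi(\langle\beta,x\rangle)\,dP(x),\qquad G_{P,z}(m)=\varphi\big(\langle F_P^{-1}(m),z\rangle\big).$$
The map $F_P$ is the gradient of a strongly convex function. Its inverse therefore exists on all of $\mathbb R^d$ and is evaluated by a convex program.

**Algorithm 1.**

1. For each $j$, let $\widehat N_j$ be the number of records with $j\in S_i$ and $y_i=0$. Let $\widehat P_j$ be the empirical distribution of their features, and write $\widehat G_{j,z}=G_{\widehat P_j,z}$. Define the event
$$E_j=\Big\{\widehat N_j\ge N/4,\ \ \int xx^\top d\widehat P_j\succeq(\rho/2)I\Big\}.$$

2. Let $n_j$ be the number of buyers of $j$, and let $\bar x_j$ be their mean feature vector. If $E_j$ fails or $n_j=0$, set $\widehat v_j=0$. Otherwise use the *basic estimator*
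$$\widehat v_j(z)=n_j\,\widehat G_{j,z}(\bar x_j)/\widehat N_j. \tag{3}$$

3. For a new customer $z$, compute
$$\widehat\Phi_z(t)=\sum_j(r_j-t)_+\widehat v_j(z),\qquad \widehat t(z)=\max_{0\le t\le r_1}\min\{t,\widehat\Phi_z(t)\},$$
and offer $\widehat S(z)=\{j:r_j>\widehat t(z)\}$.

Step 3 accepts negative estimates, because truncating them would add bias.

**The corrected estimator.** For i.i.d. data, draw $n'\sim\mathrm{Poisson}(n/2)$ and use only the first $n'$ records. If $n'>n$, return any policy.

Arrange the buyers of $j$ on a circle in their recorded order. For $\ell\le n_j$, evaluate $\widehat G_{j,z}$ at the mean features of each of the $n_j$ windows of $\ell$ consecutive buyers. Let $U_\ell$ be the average of these values. Put
$$Y_0=U_1,\qquad Y_1=U_2,\qquad Y_s=\tfrac13\big(8U_{2^s}-6U_{2^{s-1}}+U_{2^{s-2}}\big)\quad(s\ge2).$$
Replace (3) by
$$\widehat v_j(z)=\frac1{\widehat N_j}\Big[n_jY_0+\sum_{s\ge1:\,2^s\le n_j}\big(n_j-\kappa_s(n_j)\big)(Y_s-Y_{s-1})\Big]. \tag{4}$$

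The functions $\kappa_s$ compensate, on average, for samples with too few buyers to form $Y_s$. To define them, let $k=\lceil(\log N)/200\rceil$ and $\ell=2^s$.

- If $\ell>k$, set $\kappa_s(x)=x\,\mathbb I(x<\ell)$.
- If $\ell\le k$, let $h=\lceil k/\ell\rceil$. Let $\Psi$ be the polynomial of degree $h-1$ with $\Psi(\sin^2t)=\sin^2(ht)/(h^2\sin^2t)$. Set
$$\pi(y)=1-\big(1-y^2\Psi(1-y)^2\big)^\ell=\sum_{i=1}^{4k}\pi_iy^i,\qquad \kappa_s(x)=x\sum_{i=1}^{4k}\pi_i\Big(1-\frac i{4k}\Big)^{x-1},$$
with $\kappa_s(0)=0$ and $0^0=1$.

The basic estimator solves at most $J$ convex programs in dimension $d$. The corrected estimator solves $O(n\log n)$ of them. These programs do not depend on the new customer.

## 5 Theory: Well-specified Model Setting

### 5.1 Notation and Preliminaries

Positive constants $c,C$ depend only on $R$ and $\rho$. We write $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$ and $\|h\|_*=\sqrt d\,\|h\|_2$. The first coordinate vector is $e_1$.

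Fix $N\ge2$ and $\rho\in(0,1]$. Call product $j$ *covered* if $N_j\ge N$ and $\int xx^\top dP_j\succeq\rho I$.

**Assumption 1.** The records are independent, $y_i$ follows the MNL model given $(z_i,S_i)$, and $\|\gamma_j\|_1\le R$ for all $j$.

**Assumption 2.** Every product in $S^+$ is covered.

Assumption 1 includes deterministic designs. Coverage concerns offers and not sales, so a covered product may have no buyers at all.

### 5.2 Estimation Error Bound

For deterministic weights $w\in[0,1]^J$ and functions $X_1,\dots,X_J$ on $\mathcal Z$, write
$$\mathcal M_w(X)=\sup_{z\in\mathcal Z}\max_{l\le J}\Big|\sum_{j\le l}w_jX_j(z)\Big|.$$
The *Poisson sample* means the first $n'$ terms of an infinite i.i.d. sequence of records. Coverage always refers to the original $n$ records.

**Theorem 1 (Estimation Error).** *Suppose Assumption 1 holds, $\sum_jw_ja_j\le e^R$, and every $j$ with $w_j>0$ is covered. Let $p\ge2$ satisfy $\varepsilon:=d\sqrt{p/N}\le1$.*

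*(a) The basic estimator satisfies*
$$\|\mathcal M_w(\widehat v-v)\|_{L^p}\le C\big(\varepsilon+\|w\|_1\varepsilon^2\big).$$

*(b) If $\log N\ge d^3$ and $p\le2+N^{1/10}$, the corrected estimator on the Poisson sample satisfies*
$$\|\mathcal M_w(\widehat v-v)\|_{L^p}\le C\Big(\varepsilon+\frac{d^5\|w\|_1}{N\log N}\Big).$$

We split each estimate into an affine part and a remainder. Only products with $w_j>0$ are considered. For the Poisson sample, replace $\mu_j$ and $N_j$ by half their values, so that $N_j\ge N/2$ in both cases. Put
$$\alpha_j=\int v_j\,dP_j,\quad \lambda_j=N_j\alpha_j,\quad g_j=\frac{v_j}{\alpha_j},\quad m_j=\int xg_j\,dP_j,\quad H_j=\int xx^\top g_j\,dP_j.$$
Then $e^{-R}\le\alpha_j/a_j\le e^R$. Hence $g_j(x)=e^{\langle\beta_j,x\rangle}$ with $\|\beta_j\|_1\le2R$, and $H_j\succeq cI$.

Let $D_j=\sum_{i:y_i=j}(z_i-m_j)$. By (1), $\mathbb En_j=\lambda_j$ and $\mathbb ED_j=0$. Define
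$$A_j(z)=\frac{g_j(z)\big(n_j+z^\top H_j^{-1}D_j\big)}{N_j},\qquad \widehat A_j(z)=\frac{n_j\widehat G_{j,z}(m_j)+\langle\nabla\widehat G_{j,z}(m_j),D_j\rangle}{\widehat N_j},$$
with $\widehat A_j=0$ off $E_j$. Note that $\mathbb EA_j=v_j$.

The next four lemmas hold under the hypotheses of Theorem 1. The first two apply to both samples.

**Lemma 1 (Linear Term).** $\|\mathcal M_w(A-v)\|_{L^p}\le C\varepsilon$.

**Lemma 2 (No-purchase Error).** $\big\|\sup_z|\widehat A_j-A_j|\big\|_{L^p}\le C\varepsilon(a_j+\varepsilon^2)$.

**Lemma 3 (Basic Remainder).** *In case (a),* $\big\|\sup_z|\widehat v_j-\widehat A_j|\big\|_{L^p}\le C\varepsilon^2$.

**Lemma 4 (Corrected Remainder).** *In case (b),*
$$\|\mathcal M_w(\widehat v-\widehat A)\|_{L^p}\le C\Big(\frac1{\sqrt N}+\frac{d^5\|w\|_1}{N\log N}\Big).$$

*Proof of Theorem 1.* Lemmas 1 and 2 give $\|\mathcal M_w(\widehat A-v)\|_{L^p}\le C(\varepsilon+\|w\|_1\varepsilon^3)$. Adding the bounds of Lemma 3 with weights $w_j$ proves (a). In case (b) we have $\varepsilon^3\le Cd^3/(N\log N)$, so Lemma 4 completes the proof. □

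### 5.3 Revenue Bound

**Theorem 2 (Revenue Convergence Rate).** *Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1)$ and $p=2+\log(1/\delta)$.*

*(a) With the basic estimator, with probability at least $1-\delta$,*
$$\mathrm{Gap}\le Cr_1\Big(d\sqrt{\frac pN}+\frac{p\,d^2W}N\Big).$$

*(b) Suppose the records are i.i.d. and $\delta\ge\exp(-N^{1/10})$. Use the corrected estimator if $\log N\ge d^3$, and the basic one otherwise. With probability at least $1-\delta$,*
$$\mathrm{Gap}\le Cr_1\Big(d\sqrt{\frac pN}+\frac{p\,d^5W}{N\log N}\Big).$$

*Both bounds also hold for $\mathbb E\,\mathrm{Gap}$ with $p=2$.*

The main step is to show that the loss is at most the error in $\widehat\Phi_z(t)$ over $t\ge t^*(z)$. Products outside $S^+$ do not enter this error. Appendix C gives the proof.

## 6 Extensions of Theory

### 6.1 Bounded Utilities and Customized Pricing

We now return to the two settings of COPS, with $p$ as in Theorem 2.

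**Corollary 1 (Bounded Utilities).** *Suppose Assumption 1 holds, $\|\theta_j^*\|_1\le R$ for all $j$, and the assortments $S_i$ are deterministic with $|S_i|\le K$. Let $\mathcal I_j=\{i:j\in S_i\}$. Suppose that, for every $j$,*
$$|\mathcal I_j|\ge\nu n,\qquad \frac1{|\mathcal I_j|}\sum_{i\in\mathcal I_j}\mathbb Ez_iz_i^\top\succeq\frac\rho2I.$$
*Then Algorithm 1, applied to a random subsample, satisfies with probability at least $1-\delta$*
$$\mathrm{Gap}\le Cr_1d\sqrt{\frac{Kp}{\nu n}}.$$

Taking $K=J$ and $\delta=1/n$ improves Theorem 5.6 of COPS by a factor $J^{7/2}$. COPS state their eigenvalue assumption for the pooled Gram matrix, but the proof of their Lemma D.3 uses the product-wise form above.

**Corollary 2 (Customized Pricing).** *Suppose Assumption 1 holds and all $K$ prices are covered. Offer the price that maximizes $r_j\widehat v_j(z)_+/(1+\widehat v_j(z)_+)$, using the basic estimator. With probability at least $1-\delta$,*
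$$\mathrm{Gap}\le Cr_1d\sqrt{\frac{p+\log K}N}.$$

For uniformly randomized prices, bounded utilities and well-conditioned features, this is of order $d\sqrt{K/n}$ up to logarithms. Theorem 5.4 of COPS gives order at least $K(d+K)/\sqrt n$ there, because the price dummies force their eigenvalue constant to be $O(1/K)$. We do not claim that Corollary 2 is optimal when all prices share one customer effect.

### 6.2 Lower Bounds

**Theorem 3 (Lower Bound).** *Let $R>0$, $\rho\le1/11$ and $d,J\ge2$. Consider any method, possibly randomized, that knows the revenues and the law of the pairs $(z_i,S_i)$.*

*(a) Let $2\le N\le n/4$. There is an i.i.d. instance satisfying Assumption 1, with $r_1=1$ and every product covered, on which with probability at least $1/10$*
$$\mathrm{Gap}\ge c\min\Big\{1,\ \frac d{\sqrt N}+\frac J{N\log N}\Big\}.$$

*(b) Let $1/n\le\nu\le1$. There is an instance of Corollary 1, with $K=J$ and $r_1=1$, on which with probability at least $1/10$*
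$$\mathrm{Gap}\ge c\min\Big\{1,\ d\sqrt{\frac J{\nu n}}\Big\}.$$

Combining Theorems 2(b) and 3(a) gives the rate announced in the abstract.

**Corollary 3 (Minimax Rate).** *Fix $d\ge2$, $R>0$ and $\rho\le1/11$. Over i.i.d. instances with $r_1=1$ that satisfy Assumptions 1 and 2,*
$$\inf_{\mathrm{methods}}\ \sup_{\mathrm{instances}}\ \mathbb E\,\mathrm{Gap}\ \asymp\ \min\Big\{1,\ \frac1{\sqrt N}+\frac J{N\log N}\Big\},$$
*uniformly in $J\ge2$ and $2\le N\le n/4$.*

## 7 Extensions and Future Work

For fixed $d$, the catalog size does not affect the minimax rate until $J$ is of order $\sqrt N\log N$. The gap tends to zero exactly when $N\to\infty$ and $J=o(N\log N)$.

Several questions remain. Our dependence on $d$ is optimal in the first term, but we have not determined it in the second. The logarithmic gain is proved only for i.i.d. data, and the constants in the correction were chosen for the proof and not for practical use. Sparse and misspecified models, which COPS also consider, are not treated here.

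## A Auxiliary Results

We use Bernstein's inequality in Euclidean space [Pinelis, 1994]. If $\xi_i$ are independent, $\|\xi_i\|_2\le b$ and $\sum_i\mathbb E\|\xi_i\|_2^2\le\sigma^2$, then for $q\ge2$
$$\Big\|\,\big\|\textstyle\sum_i(\xi_i-\mathbb E\xi_i)\big\|_2\Big\|_{L^q}\le C(\sigma\sqrt q+bq). \tag{5}$$
We also use Chernoff's bound: a sum of independent indicators with mean $\lambda$ falls below $\lambda/2$ with probability at most $e^{-\lambda/8}$.

**Lemma A.1 (Chaining).** *Let $X$ be a continuous process on $\mathcal Z$ with values in $(\mathbb R^J,\|\cdot\|_\infty)$. Suppose that for all $q\ge2$,*
$$\|X(e_1)\|_{L^q}\le h(q),\qquad \|X(z)-X(z')\|_{L^q}\le h(q)\|z-z'\|_\infty,$$
*where $h$ is nondecreasing and $h(sq)\le s^{3/2}h(q)$ for $s\ge1$. Then $\big\|\sup_z\|X(z)\|_\infty\big\|_{L^p}\le Ch(p+d)$.*

*Proof.* Let $\mathcal Z_0=\{e_1\}$. For $s\ge1$, let $\mathcal Z_s$ be the grid of mesh $2^{1-s}$, which has at most $4^{sd}$ points. Link each of its points to a nearest point of $\mathcal Z_{s-1}$. With $q=s(p+d)$, the largest increment along these links has $L^q$ norm at most
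$$4^{sd/q}\,2^{2-s}h(q)\le16\cdot2^{-s}s^{3/2}h(p+d).$$
Sum over $s$. □

**Lemma A.2 (Smoothness).** *Suppose $\int xx^\top dP\succeq(\rho/2)I$, and write $G_z=G_{P,z}$. Measure multilinear forms in the operator norm induced by $\|\cdot\|_*$. For $z,z'\in\mathcal Z$,*
$$\|\nabla^rG_z(m)\|\le C\qquad(1\le r\le6,\ m\in\mathbb R^d),$$
$$\|\nabla^2G_z(m)-\nabla^2G_{z'}(m)\|\le Cd\,\|z-z'\|_\infty\qquad(m\in\mathcal Z).$$

*Proof.* Let $T=(\int xx^\top dP)^{-1/2}$, and let $u=Tx$ with $x\sim P$. Then $\mathbb Euu^\top=I$ and $\|u\|_2\le C\sqrt d$. Define
$$\widetilde F(b)=\sqrt d\,TF_P(Tb/\sqrt d)=\sqrt d\;\mathbb E\big[u\,\varphi(\langle b,u\rangle/\sqrt d)\big].$$
Its Jacobian is at least $cI$. For Euclidean unit vectors $h_0,\dots,h_r$,
$$\big|\langle h_0,\nabla^r\widetilde F(b)[h_1,\dots,h_r]\rangle\big|\le Cd^{(1-r)/2}\,\mathbb E\prod_{i=0}^r|\langle h_i,u\rangle|\le C.$$
Here we bounded $r-1$ factors by $C\sqrt d$ and applied Cauchy–Schwarz to the other two. Repeatedly differentiating $\widetilde F\circ\widetilde F^{-1}=\mathrm{id}$ shows that the first six derivatives of $\widetilde F^{-1}$ have Euclidean operator norm at most $C$.

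For any $z\in\mathbb R^d$, put
$$\psi_z(m)=\langle F_P^{-1}(m),z\rangle=\big\langle\widetilde F^{-1}(\sqrt d\,Tm),\,Tz/\sqrt d\big\rangle.$$
Then $\|\nabla^r\psi_z\|\le C\|z\|_\infty$ for $1\le r\le6$. The chain rule for $G_z=\varphi\circ\psi_z$ gives the first claim.

The function $\psi_z$ is linear in $z$ and vanishes at $F_P(0)=\int x\,dP\in\mathcal Z$. The $\|\cdot\|_*$-diameter of $\mathcal Z$ is at most $2d$, so $|\psi_z-\psi_{z'}|\le Cd\|z-z'\|_\infty$ on $\mathcal Z$. The second claim now follows from
$$\nabla^2G_z=\varphi''(\psi_z)\,\nabla\psi_z\otimes\nabla\psi_z+\varphi'(\psi_z)\,\nabla^2\psi_z.\qquad\square$$

**Lemma A.3 (Weights).** *For every $s\ge1$ we have $\kappa_s(x)=x$ for integers $0\le x<2^s$, and*
$$\sup_{\lambda\ge0}\big|\mathbb E\,\kappa_s(\mathrm{Poisson}(\lambda))\big|\le4\cdot2^{5s/2}/k.$$
*If $2^s\le k$, then also $|\kappa_s|\le e^{10k}$.*

*Proof.* Let $\ell=2^s$. If $\ell>k$, then $0\le\kappa_s\le\ell\le\ell^{5/2}/k$, and the claims follow.

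Suppose $\ell\le k$. On $[0,1]$ we have $0\le\Psi\le1$ and $u\Psi(u)\le h^{-2}$, and also $\Psi(0)=1$. The polynomial $\pi$ has degree at most $2h\ell\le4k$ and vanishes at $0$. For $y\in[0,1]$,
$$0\le\pi(y)\le\min\{1,\ \ell y^2\Psi(1-y)^2\}\le\sqrt\ell\,y\,\Psi(1-y).$$

If $X\sim\mathrm{Poisson}(\lambda)$, then $\mathbb E[X(1-t)^{X-1}]=\lambda e^{-t\lambda}$. Hence $\mathbb E\kappa_s(X)=\lambda\pi(y)$ with $y=e^{-\lambda/(4k)}$. Since $y\log(1/y)\le1-y$,
$$0\le\lambda\pi(y)\le4k\sqrt\ell\,(1-y)\Psi(1-y)\le4k\sqrt\ell/h^2\le4\ell^{5/2}/k.$$

Next, $\pi(y)=1+O((1-y)^\ell)$ near $y=1$. Thus $\mathbb E[\kappa_s(X)-X]=O(\lambda^{\ell+1})$ as $\lambda\to0$. Comparing power series gives $\kappa_s(x)=x$ for $x\le\ell$.

Finally, by Bernstein's ellipse lemma, a polynomial of degree at most $4k$ that is bounded by $1$ on $[0,1]$ is bounded by $(3+2\sqrt2)^{4k}$ on the unit circle. So $|\pi_i|\le6^{4k}$. Since $x(1-t)^{x-1}\le1/t$, we get $|\kappa_s|\le(4k)^26^{4k}\le e^{10k}$. □

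## B Proofs of Lemmas Used to Prove Theorem 1

We prove Lemmas 1 and 2 for any number of independent records with $N_j\ge N/2$. This also covers the Poisson sample. Indeed, take $M$ independent records, each genuine with probability $n/(2M)$ and otherwise equal to $(e_1,\emptyset,0)$. As $M\to\infty$, the genuine records converge in total variation to the Poisson sample, and the moment bounds pass to the limit.

### B.1 Proof of Lemma 1

Since $H_je_1=m_j$, we have $z^\top H_j^{-1}m_j=1$ for $z\in\mathcal Z$. Therefore
$$A_j(z)=N_j^{-1}\sum_{i:y_i=j}g_j(z)\,z^\top H_j^{-1}z_i .$$
Let $X(z)$ be the vector of partial sums $\sum_{j\le l}w_j(A_j(z)-v_j(z))$.

Fix $z,z'$, and put $\Delta=\|z-z'\|_\infty$ and $u_j=g_j(z)z-g_j(z')z'$. Because $\|\beta_j\|_1\le2R$, we have $\|u_j\|_\infty\le C\Delta$. Define
$$\xi_i=\sum_{j:w_j>0}\mathbb I(y_i=j)\,w_j\,u_j^\top H_j^{-1}z_i/N_j.$$
Then $|\xi_i|\le Cd\Delta/N$. By (1),
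$$\sum_i\mathbb E\xi_i^2=\sum_{j:w_j>0}\frac{w_j^2\lambda_j}{N_j^2}\,u_j^\top H_j^{-1}u_j\le\frac{Cd\Delta^2}N\sum_jw_ja_j\le\frac{Cd\Delta^2}N.$$

The $l$th coordinate of $X(z)-X(z')$ is the centered sum of the variables $\xi_i\mathbb I(y_i\le l)$. Symmetrize with independent signs $\sigma_i$. Given the data, the resulting coordinates are partial sums of independent symmetric variables, once the records are sorted by $y_i$. Lévy's inequality and (5) give
$$\|X(z)-X(z')\|_{L^q}\le4\Big\|\sum_i\sigma_i\xi_i\Big\|_{L^q}\le C\Delta\Big(\sqrt{\frac{dq}N}+\frac{dq}N\Big).$$
Taking $u_j=g_j(e_1)e_1$ gives the same bound for $X(e_1)$ with $\Delta=1$. Apply Lemma A.1 and use $d(p+d)/N\le\varepsilon^2\le1$. □

### B.2 Proof of Lemma 2

Drop the subscript $j$, except on $N_j$ and $n_j$. Let $\widehat\mu=\widehat N\widehat P$ be the empirical version of $\mu$, and define
$$\eta=\frac1{N_j}\Big[d\,|\widehat N-N_j|+\Big\|\int xg\,d(\widehat\mu-\mu)\Big\|_*+\Big\|\int xx^\top g\,d(\widehat\mu-\mu)\Big\|_F+\Big\|\int xx^\top d(\widehat\mu-\mu)\Big\|_F\Big].$$
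Each integrand has norm at most $Cd$, so (5) gives $\|\eta\|_{L^{3p}}\le C\varepsilon$.

If $\widehat N\ge1$ and $h$ is one of the three integrands, then
$$\int h\,d(\widehat P-P)=\frac1{N_j}\int h\,d(\widehat\mu-\mu)+\Big(1-\frac{\widehat N}{N_j}\Big)\int h\,d\widehat P$$
has norm at most $C\eta$. In particular, $E$ holds whenever $\eta<c$.

On $E$, put $m'=\int xg\,d\widehat P$ and $\widehat H=\int xx^\top g\,d\widehat P\succeq cI$. Since $\varphi=\exp$ on $[-2R,2R]$, we have $F_{\widehat P}(\beta)=m'$. Hence
$$\widehat G_z(m')=g(z),\qquad \nabla\widehat G_z(m')=g(z)\widehat H^{-1}z.$$
Also $\|m'-m\|_*\le C\eta$ and $\|\widehat H^{-1}-H^{-1}\|_{\mathrm{op}}\le C\eta$.

Let $Z=n_j+\|D\|_*$. By Lemma A.2, the numerators of $\widehat A$ and $A$ differ by at most $C\eta Z$ on $E$. The numerator of $A$ is always at most $CZ$ in absolute value. On $E$ we also have $|1/\widehat N-1/N_j|\le\eta/\widehat N$. Off $E$, we have $\widehat A=0$ and $\eta\ge c$. In all cases,
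$$\sup_z|\widehat A-A|\le C\eta\,\zeta\,Z/N_j,\qquad\text{where }\zeta=1+\mathbb I(E)N_j/\widehat N.$$

By Chernoff's bound and $p\le N$,
$$\|\zeta\|_{L^{3p}}\le3+\frac{4N_j}N\,e^{-N_j/(24p)}\le C. \tag{6}$$
By (5),
$$\big\|\,\|D\|_*\big\|_{L^q}\le Cd(\sqrt{\lambda q}+q),\qquad \|n_j\|_{L^q}\le C(\lambda+q). \tag{7}$$
Thus $\|Z\|_{L^{3p}}\le C(\lambda+d^2p)$. Hölder's inequality and $\lambda/N_j\le e^Ra_j$ finish the proof. □

### B.3 Proof of Lemma 3

Off $E$, both $\widehat v$ and $\widehat A$ vanish. On $E$, define the Taylor remainder
$$\Gamma_z(u)=\widehat G_z(m+u)-\widehat G_z(m)-\langle\nabla\widehat G_z(m),u\rangle.$$
For $m+u\in\mathcal Z$, Lemma A.2 gives
$$|\Gamma_z(u)|\le C\|u\|_*^2,\qquad |\Gamma_z(u)-\Gamma_{z'}(u)|\le Cd\,\|u\|_*^2\,\|z-z'\|_\infty. \tag{8}$$
Hence $|\widehat v-\widehat A|\le C\zeta B/N_j$, where $B=\|D\|_*^2/n_j$ and $0/0=0$. Note that $B\le4d^2n_j$.

Let $q=2p$. If $\lambda\le q$, then (7) gives $\|B\|_{L^q}\le Cd^2q$. If $\lambda>q$, split according to whether $n_j\ge\lambda/2$. By (7) and Chernoff's bound,
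$$\|B\|_{L^q}\le\frac{Cd^2(\lambda q+q^2)}\lambda+2d^2\lambda e^{-\lambda/(8q)}\le Cd^2q.$$
Combine this with (6) by Hölder's inequality. □

### B.4 Proof of Lemma 4

Condition throughout on the no-purchase records. This fixes $E_j$, $\widehat N_j$ and $\widehat G_{j,z}$ for every $j$. Only products for which $E_j$ holds contribute.

By Poisson splitting and (1), the buyer sequences of different products are independent of each other and of the conditioning. Moreover $n_j\sim\mathrm{Poisson}(\lambda_j)$. Given $n_j$, the buyers' features are i.i.d. with mean $m_j$.

*Decomposition.* Each buyer lies in exactly $\ell$ windows of length $\ell$. The affine part of $\widehat G_z$ at $m$ therefore contributes the same amount to every $U_\ell$, and so to every $Y_s$. Let $\bar Y_s$ be defined like $Y_s$, with $\Gamma_z(\cdot-m)$ in place of $\widehat G_z$. Then $\widehat v_j-\widehat A_j=Q_j/\widehat N_j$, where
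$$Q_j(z)=n_j\bar Y_0+\sum_{s\ge1}\big(n_j-\kappa_s(n_j)\big)(\bar Y_s-\bar Y_{s-1}). \tag{9}$$
By Lemma A.3, terms with $2^s>n_j$ have coefficient zero. They are read as zero.

*Bias.* Let $\bar u_\ell$ be the mean of $\ell$ independent centered buyer features. By (5) and the bound $\|\bar u_\ell\|_*\le2d$,
$$\big\|\,\|\bar u_\ell\|_*^2\big\|_{L^q}\le Cqd^2/\ell\qquad(q\ge1). \tag{10}$$
Put $b_\ell=\mathbb E\Gamma_z(\bar u_\ell)$. Then $|b_\ell|\le Cd^2/\ell$.

Expand $\Gamma_z$ through order five. By Lemma A.2 and (10), the sixth-order remainder has mean $O(d^6\ell^{-3})$. In the term of order $r$, an index pattern contributes only if no buyer appears exactly once, and each such moment is $O(d^r)$. Orders two and three therefore give exact multiples of $\ell^{-1}$ and $\ell^{-2}$. Order four gives a multiple of $\ell^{-2}$ plus $O(d^4\ell^{-3})$. Order five gives $O(d^5\ell^{-3})$. Thus
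$$b_\ell=B_1\ell^{-1}+B_2\ell^{-2}+O(d^6\ell^{-3}),$$
with $B_1,B_2$ independent of $\ell$.

For $n_j\ge2^s$, the mean $\omega_s=\mathbb E[\bar Y_s\mid n_j]$ does not depend on $n_j$. For $s\ge2$, the coefficients $(8,-6,1)/3$ cancel $B_1$ and $B_2$. For $s\le1$, we have $|\omega_s|\le Cd^2$. Hence, for all $s\ge0$,
$$|\omega_s|\le C\min\{d^22^{-s},\ d^62^{-3s}\}.$$

The series (9) is absolutely integrable, by (8), (10) and Lemma A.3. Since $\omega_0+\sum_{s\ge1}(\omega_s-\omega_{s-1})=0$, the terms containing $\mathbb En_j$ cancel. Lemma A.3 then gives
$$|\mathbb EQ_j(z)|=\Big|\sum_{s\ge1}\mathbb E\kappa_s(n_j)\,(\omega_s-\omega_{s-1})\Big|\le\frac Ck\sum_{s\ge1}2^{5s/2}\min\{d^22^{-s},d^62^{-3s}\}\le\frac{Cd^5}k.$$
For the last step, split the sum at $2^s=d^2$. As $\widehat N_j\ge N/4$, the biases contribute at most $Cd^5\|w\|_1/(N\log N)$ to $\mathcal M_w$.

*Fluctuations.* For $n_j\ge1$, let $s_*=\lfloor\log_2n_j\rfloor$. Telescoping (9) gives
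$$Q_j=n_j\bar Y_{s_*}-\sum_{1\le s\le s_*,\ 2^s\le k}\kappa_s(n_j)(\bar Y_s-\bar Y_{s-1}).$$
Apply (8), (10) and Minkowski's inequality conditionally on $n_j$. Since $n_j<2^{s_*+1}$ and $|\kappa_s|\le e^{10k}$, we obtain
$$\|Q_j(z)\|_{L^q}\le Cqd^2e^{10k},\qquad \|Q_j(z)-Q_j(z')\|_{L^q}\le Cqd^3e^{10k}\|z-z'\|_\infty.$$

For independent centered variables $\xi_j$ and $q\ge2$, the inequalities of Doob and Marcinkiewicz–Zygmund give
$$\Big\|\max_l\Big|\sum_{j\le l}\xi_j\Big|\Big\|_{L^q}\le C\sqrt q\,\Big(\sum_j\|\xi_j\|_{L^q}^2\Big)^{1/2}.$$
Also $\sum_jw_j^2\le\|w\|_1$. The partial sums of $w_j(Q_j-\mathbb EQ_j)/\widehat N_j$ thus satisfy Lemma A.1 with
$$h(q)=Cq^{3/2}d^3e^{10k}\|w\|_1^{1/2}/N.$$

We have $d^3\le\log N$, $(p+d)^{3/2}\le CN^{3/20}$ and $e^{10k}\le CN^{1/20}$. Consequently
$$h(p+d)\le\frac{C\|w\|_1^{1/2}}{N^{3/4}\sqrt{\log N}}\le C\Big(\frac1{\sqrt N}+\frac{\|w\|_1}{N\log N}\Big).$$
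All of these bounds are uniform in the no-purchase records, so they also hold unconditionally. □

## C Proofs of Theorem 2 and Its Corollaries

*Proof of Theorem 2.* Fix $z$ and omit it from the notation. Let $\Delta=\sup_{t\ge t^*}|\widehat\Phi(t)-\Phi(t)|$. We first show that $f(\widehat S)\ge t^*-\Delta$. Note that $\widehat t\ge\min\{t^*,\widehat\Phi(t^*)\}\ge t^*-\Delta$.

- If $\widehat t\le t^*$, then $\Phi(\widehat t)\ge t^*\ge\widehat t$. By (2), $f(\widehat S)\ge\widehat t\ge t^*-\Delta$.
- If $\widehat t>t^*$, let $s$ attain the maximum in step 3. Then $s\ge\widehat t$ and $\widehat\Phi(s)\ge\widehat t$. Hence $\Phi(\widehat t)\ge\Phi(s)\ge\widehat t-\Delta$. By (2), $f(\widehat S)\ge\widehat t-\Delta\ge t^*-\Delta$.

Now take $w_j=(r_j-t_0)_+/r_1$, so that $\|w\|_1=W$. At a customer $z_0$ with $t^*(z_0)=t_0$,
$$\sum_jw_ja_j\le e^R\,\Phi_{z_0}(t_0)/r_1=e^Rt_0/r_1\le e^R. \tag{11}$$
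For $t\ge t_0$, the ratios $(r_j-t)_+/(r_j-t_0)$, $j\in S^+$, lie in $[0,1]$ and are nonincreasing in $j$. Summation by parts therefore gives
$$\mathrm{Gap}\le r_1\mathcal M_w(\widehat v-v).$$

If $\varepsilon>1$, the theorem is trivial because $\mathrm{Gap}\le r_1$. Otherwise Theorem 1(a) bounds $\|\mathrm{Gap}\|_{L^p}$ by the expression in (a). When $\log N<d^3$, this is at most the expression in (b).

When $\log N\ge d^3$, use Theorem 1(b). The event $n'>n$ has probability at most $e^{-n/6}\le e^{-N/6}$. It adds at most $r_1e^{-N/(6p)}\le Cr_1\varepsilon$ to the $L^p$ norm.

Markov's inequality gives $\mathbb P(\mathrm{Gap}>e\|\mathrm{Gap}\|_{L^p})\le e^{-p}\le\delta$. Taking $p=2$ gives the bounds in expectation. □

*Proof of Corollary 1.* Keep record $i$ with probability $(1+|S_i|)/(1+K)$, and otherwise replace it by $(z_i,\emptyset,0)$. Assumption 1 still holds. Given $z_i$, the probability that the record is kept and has $y_i=0$ lies between $e^{-R}/(1+K)$ and $e^R/(1+K)$.

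Every product is therefore covered, with $N=e^{-R}\nu n/(1+K)$ and eigenvalue constant $e^{-2R}\rho/2$. Since $a_j\ge e^{-R}$, (11) gives $W\le e^{2R}$. Apply Theorem 2(a) if $\varepsilon\le1$. Otherwise the claim is trivial. □

*Proof of Corollary 2.* The estimated purchase probability at price $j$ has error at most
$$\frac{|\widehat v_j-v_j|}{1+v_j}\le e^R\,\frac{|\widehat v_j-v_j|}{1+a_j}.$$
Apply Theorem 1(a) with the single nonzero weight $w_j=1/(1+a_j)$ and moment order $p+\log K$. As before, the case $\varepsilon>1$ is trivial. Markov's inequality and a union bound control all $K$ errors. The gap is at most $2r_1$ times the largest of them. □

## D Proof of Theorem 3

Both constructions use three kinds of products:

- Products of revenue $1$, with total attraction $V\le2$ for the new customer.
- One *marginal* product, with attraction $1$ and revenue $\bar V/(1+\bar V)$, where $0<\bar V\le1$.
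- Products of revenue $0$, each with constant attraction $a$.

The best revenue without the marginal product, minus the best revenue with it, equals
$$\frac{V-\bar V}{(1+V)(1+\bar V)(2+V)}. \tag{12}$$
A wrong decision about that product thus costs at least $|V-\bar V|/24$.

Each record offers either all products or none. Let $M$ be the expected number of records of the first kind. For part (a), take $a=1/(2J)$ and offer all products with probability $4N/n$, independently of the features, so that $M=4N$. For part (b), take $a=1$ and offer all products in the first $M=\lceil\nu n\rceil$ records.

### D.1 The square-root terms

Let $m=d-1$, and let the features be $(1,x)$ with $x$ uniform on $\{-1,1\}^m$. Take $\bar V=1$ and a single product of revenue $1$, with
$$v_1=\exp(\tau\langle\sigma,x\rangle/m),\qquad \sigma\in\{-1,1\}^m.$$
Put $A=2+(J-2)a$ and $\tau=\min\{R,\ 1/4,\ m\sqrt{A/M}/8\}$. In part (a), the no-purchase probability under the full assortment lies in $[1/4,1/2]$, so all products are covered. In part (b), the hypotheses of Corollary 1 hold.

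By the Gilbert–Varshamov bound, there is a set of $L\ge\max\{2,e^{m/8}\}$ sign vectors with pairwise Hamming distance at least $m/4$. For two of them, $\sigma\ne\sigma'$, consider the customer $x=(\sigma-\sigma')/2$. Then $V\ge e^{\tau/4}$ under $\sigma$ and $V\le e^{-\tau/4}$ under $\sigma'$. In both cases $|V-1|\ge\tau/5$. By (12), the events
$$\mathcal E_\sigma=\{\text{the returned policy has gap less than }\tau/120\text{ under }\sigma\}$$
are disjoint.

Let $\mathbb P_0$ be the law of the data when $v_1\equiv1$. For one full-assortment record, the $\chi^2$ divergence from its law under $\mathbb P_0$ is
$$\mathbb E\,\frac{A(v_1-1)^2}{(A+v_1)^2}\le\frac{4\tau^2}{mA}.$$
Hence $1+\chi^2(\mathbb P_\sigma\|\mathbb P_0)\le e^{4M\tau^2/(mA)}\le e^{m/16}\le\sqrt L$. Two applications of Cauchy–Schwarz give
$$\sum_\sigma\mathbb P_\sigma(\mathcal E_\sigma)\le L^{1/4}\sum_\sigma\sqrt{\mathbb P_0(\mathcal E_\sigma)}\le L^{3/4}.$$
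So some $\sigma$ has $\mathbb P_\sigma(\mathcal E_\sigma)\le2^{-1/4}<0.9$. This proves (b), where $A=J$. In (a) it gives the lower bound $c\min\{1,d/\sqrt N\}$.

### D.2 The term $J/(N\log N)$

By Section D.1, we may assume that $J\ge\sqrt N$ and that $N$ exceeds a constant depending on $R$. Set
$$k=\lceil2\log N\rceil,\quad \eta=\frac1{2k^2},\quad s=\frac k{4e^2M},\quad b=\min\{R,1\},\quad J'=\min\{J-1,\lfloor Nk\rfloor\}.$$

*Two priors.* Chebyshev's formula [Timan, 1963, §2.11] states, after an affine change of variable, that the best uniform error in approximating $1/u$ on $[h,1]$ by polynomials of degree $k$ is
$$\frac{1-h}{2h}\Big(\frac{1-\sqrt h}{1+\sqrt h}\Big)^k.$$
For $h=2\eta=k^{-2}$, this is at least $1/(48\eta)$. By duality, there are probability measures $\Pi_0,\Pi_1$ on $[2\eta,1]$ with the same first $k$ moments whose means of $1/u$ differ by at least $1/(24\eta)$.

Under prior $i$, let $U$ have density $\eta/(u-\eta)\le1$ with respect to $\Pi_i$, with the remaining mass placed at $\eta$. For any continuous $f$,
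$$\mathbb E_if(U)=f(\eta)+\eta\int\frac{f(u)-f(\eta)}{u-\eta}\,d\Pi_i(u).$$
It follows that the first $k$ moments of $U$ agree under the two priors, that $\mathbb E_iU=2\eta$, and that $|\mathbb E_1U^{-1}-\mathbb E_0U^{-1}|\ge1/(24\eta)$.

*The instances.* In the data, let the second feature $x$ be uniform on $\{0,1\}$, and let any further features be independent random signs. There are $J'$ products of revenue $1$. Draw $U_1,\dots,U_{J'}$ independently from the prior and set
$$v_j(x)=s(U_j+b\eta)\Big(\frac{U_j}{U_j+b\eta}\Big)^x.$$
The slope has absolute value $\log(1+b\eta/U_j)\le R$.

The new customer has $x=-1$, so
$$V=s\sum_{j\le J'}\big(U_j+2b\eta+b^2\eta^2/U_j\big).$$
Each term in parentheses is at most $4U_j$. Therefore
$$\mathbb E_iV\le8J's\eta\le\frac1{4e^2},\qquad \mathrm{Var}_iV\le32J's^2\eta,\qquad \Delta:=|\mathbb E_1V-\mathbb E_0V|\ge\frac{J'sb^2\eta}{24}.$$
In particular $\Delta\ge c\min\{1,J/(N\log N)\}$. Let $\bar V$ be the midpoint of the two means.

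By Chebyshev's inequality, the event $\mathcal G_i=\{|V-\mathbb E_iV|\le\Delta/4\}$ has probability $1-O(k^2/J')=1-o(1)$ under prior $i$. On this event $V\le1$. Since $v_j(1)\le v_j(0)\le v_j(-1)$, the no-purchase probability in a full-assortment record then lies in $[1/4,1/2]$. Thus $N_j\ge N$ for every product, and its second-moment matrix is at least $\frac12\mathbb Ezz^\top\succeq\frac1{11}I$. Every instance in $\mathcal G_i$ is therefore admissible.

*Indistinguishability.* Consider independent Poisson counts with means $Mv_j(x)$, for $0\le j\le J$ and $x\in\{0,1\}$. Only the counts with $1\le j\le J'$ depend on the prior.

The two counts of such a product can be generated from a single $\mathrm{Poisson}(\Lambda U_j)$ variable, where $\Lambda=2Ms=k/(2e^2)$. To do so, split it by fair coins and add an independent $\mathrm{Poisson}(Msb\eta)$ variable to the count for $x=0$. Expand the Poisson probabilities in powers of $U$ and use the matching moments. The two mixed laws of this single variable differ in total variation by at most
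$$\sum_{l>k}\frac{(2\Lambda)^l}{l!}\le\sum_{l>k}e^{-l}\le e^{-k}.$$
The two laws of all the counts thus differ by at most $J'e^{-k}=o(1)$.

The records can be simulated from these counts. First draw the pairs $(z_i,S_i)$. For each $x$, list the counted outcomes in uniformly random order and assign them to the full-assortment records of type $x$. Given its length, each list consists of i.i.d. MNL choices. The simulation can therefore be coupled to agree with the true data unless a list is too short.

Each list has Poisson length with mean at least $4N$, while the number of outcomes needed is binomial with mean $2N$. By Chebyshev's inequality, a list is too short with probability $O(1/N)$. Hence the laws of the records under the two priors also differ by $o(1)$.

*Conclusion.* The decision whether to offer the marginal product at $x=-1$ is a test between the two priors. Its two error probabilities sum to at least $1-o(1)$. For some $i$, an error and $\mathcal G_i$ therefore occur together with probability at least $1/2-o(1)$. So some instance in $\mathcal G_i$ has error probability at least $1/10$. By (12), an error on that instance costs at least $\Delta/96$.

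Taking the larger of this bound and the bound of Section D.1 proves (a). □
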